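# Error-driven phonotactic learning from random data: how large a head start the markedness constraints need

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magri (2014a) shows that an error-driven ranking learner with a fixed calibration constant cannot be guaranteed to keep its faithfulness constraints low unless its $m$ markedness constraints start exponentially high. His counterexample sorts the data into blocks. This paper asks what happens when the data are sampled independently and the loser is the learner's current optimum. Under standard assumptions on the typology, a head start of order $m^4/\pi$ then suffices, where $\pi$ is the frequency of the rarest relevant kind of evidence. With that head start, any language that does not depend on the relative ranking of the faithfulness constraints is learned with high probability. The order $m^4/\pi$ is optimal for $2^{-c\sqrt m}\le\pi\le c$, with $c$ a small constant. The paper also determines exactly which promotion amounts, as functions of the numbers of promoted and demoted constraints, admit a guarantee in terms of $m$ and $\pi$.

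Sections 1-2 fix the learning problem and the algorithm. Section 3 reviews earlier work and raises the question of the order of the data. Section 4 proves the guarantee for random data, and section 5 computes the effect of frequency in the diagonal case. Sections 6-7 show that the head start and the condition on the promotion amount are both needed.

## 1 The acquisition of phonotactics from random data

An *Optimality Theoretic* typology (Prince and Smolensky, 2004) is given here by a countable set of forms, a candidacy relation, $m$ *markedness* ($\mathcal M$) constraints, and any finite number of *faithfulness* ($\mathcal F$) constraints. The *language* of a ranking is the set of forms which are optimal for some underlying form. All typologies in this paper satisfy the assumptions (1), as in Magri (2014a).

(1) a. *Discernibility.* Each form is a candidate of itself. The faithful mapping violates no $\mathcal F$ constraint, and every other mapping violates at least one.

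  b. *Symmetry.* If $z$ is a candidate of $y$, then $y$ is a candidate of $z$.

  c. *Idempotency.* Every ranking maps each form of its language to itself.

The members of the target language $L^*$ are called *licit*. The learner receives a stream of licit forms, drawn independently from a distribution which gives each of them positive probability.

The language $L^*$ is *$\mathcal F$-irrelevant* if there is a partial ranking which leaves any two $\mathcal F$ constraints incomparable and all of whose total refinements generate $L^*$.

## 2 The EDRA model

An *error-driven ranking algorithm* (EDRA) stores a *ranking value* $\theta_C$ for each constraint $C$. The $\mathcal F$ constraints start at 0. The $\mathcal M$ constraints start at $T>0$, the *head start* (Magri's $\theta^{\rm init}$). A *refinement* of the vector $\boldsymbol\theta$ is a ranking by decreasing value, with ties broken in some way.

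A licit form $y$ and a candidate $z\ne y$ determine an *ERC of $y$* (Prince, 2002). It records whether each constraint prefers the winner $y$, prefers the loser $z$, or is even, given the underlying form $y$. A loser-preferring constraint is *undominated* if no winner-preferring constraint has a strictly larger value. The ERC is *consistent* with $\boldsymbol\theta$ if it has no undominated loser-preferring constraint.

An inconsistent ERC triggers the update (2).

(2) a. Each of the $\ell$ undominated loser-preferring constraints goes down by 1.

  b. Each of the $w$ winner-preferring constraints goes up by a *promotion amount* $p\ge0$.

By (1a), an $\mathcal F$ constraint is never demoted, and every ERC has a winner-preferring $\mathcal F$ constraint. The number $u$ of winner-preferring $\mathcal M$ constraints is thus at most $w-1$. The main choice of $p$ is the one of Magri (2012), with *calibration constant* $\sigma$:

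$$p=\frac{\ell}{w+\sigma}\ \le\ \frac{\ell}{u+s},\qquad s=1+\sigma. \tag{3}$$

I allow any $\sigma>-1$.

The loser is the *current optimum*. On receiving $y$, the learner looks for a refinement of $\boldsymbol\theta$ under which some $z\neq y$ is optimal. If there is none, it does nothing. If there are several choices, it takes one for which the highest constraint distinguishing $z$ from $y$ has the largest value. It then updates on that ERC. This choice has property (4).

(4) If $C$ is an undominated loser-preferring constraint in *some* ERC of $y$, then $y$ triggers an update which demotes a constraint of value at least $\theta_C$.

To see this, take a refinement which puts $C$ first among the constraints tied with it. Some candidate beats $y$ on the initial segment that ends with $C$. The optimum therefore does so too.

The model *learns* $L^*$ if it makes finitely many updates and every refinement of its final vector generates $L^*$.

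## 3 The problem of the order of the data

### 3.1 From $\mathcal F$-control to learning

Magri (2013; 2014a) reduces the learning of $\mathcal F$-irrelevant languages to the *$\mathcal F$-control* condition (5).

$$\theta_F\le T-m\quad\text{for every $\mathcal F$ constraint $F$, at all times.} \tag{5}$$

The reduction rests on the invariant (6), due to Tesar and Smolensky (1998). I recall both arguments, in order to make clear that they hold for arbitrary nonnegative promotions.

(6) Let $C_1,\dots,C_k$ be $\mathcal M$ constraints such that, whenever $C_i$ is loser-preferring in an ERC, some $C_j$ with $j<i$ is winner-preferring in it. Then $\theta_{C_i}\ge T-i+1$ at all times.

Indeed, $C_1$ is never demoted. A later $C_i$ is demoted only when it is at least as high as some $C_j$ with $j<i$. By induction, it is therefore demoted only from a value of at least $T-i+2$.

(7) If $L^*$ is $\mathcal F$-irrelevant, and the run satisfies (5) and ends in a vector consistent with every ERC, then the model learns $L^*$.

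Consistency puts every licit form in the learned language. For the converse, let $S$ be the set of $\mathcal M$ constraints which are below no $\mathcal F$ constraint in the partial ranking that generates $L^*$. That partial ranking has a refinement $G^*$ with $S$ at the top, followed by all the $\mathcal F$ constraints. By (1c), invariant (6) applies to $S$ in this order. So $S$ ends up above all the $\mathcal F$ constraints.

Now let $x$ be illicit, and let $G^*$ map it to the licit form $y$. By (1a), some constraint in $S$ distinguishes $x$ from $y$. By (1b), there is an ERC with winner $y$ and loser $x$. In any refinement of the final vector, the highest constraint which is not even in this ERC prefers $y$ and is above all the $\mathcal F$ constraints. Hence $y$ also beats $x$ for the underlying form $x$. By (1c), $x$ is not in the learned language.

### 3.2 What is known about the worst order

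Magri (2014a) asks when (5) holds for *every* data sequence. He shows that a calibration constant of order $m$ suffices when $T$ is a power of $m$ larger than the first. He also analyzes the *diagonal* case, where there is one $\mathcal F$ constraint $F$ and the $i$th ERC just requires $F$ to be above $M_i$. If each ERC is fed in a block until it is satisfied, $F$ climbs to about

$$T\left(1-\left(\frac{1+\sigma}{2+\sigma}\right)^m\right). \tag{8}$$

For fixed $\sigma$, condition (5) thus requires an exponential head start. For a polynomial head start, it requires $\sigma$ to grow at least like $m/\log m$. On this analysis, promotion has to fade away as the constraint set grows. Jesney and Tessier (2011) likewise recommend slow faithfulness constraints in Harmonic Grammar.

A child, however, does not hear one marked structure at a time. Frequency is known to shape the order of acquisition in simulations (Boersma and Levelt, 2000). Analytical work on restrictiveness has concentrated on properties which do not depend on the sampling (Magri, 2014b) and on the choice of the loser (Magri and Kager, 2015). I know of no analysis of whether the obstacle (8) survives random sampling.

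### 3.3 Measuring the frequency of the evidence

Some dependence on frequency is to be expected, because a very skewed distribution imitates a blocked order. The frequency of the rarest *form* would be a poor parameter, since languages are huge or infinite. The following one pools the forms which carry the same evidence.

Fix a total ranking of the $\mathcal M$ constraints. A licit form $y$ *refutes* a constraint $M$ if some candidate of $y$ does better than $y$ on $M$ and ties with $y$ on every $\mathcal M$ constraint above $M$.

(9) The distribution has *evidence rate* $\pi\in(0,1]$ if, for every ranking of the $\mathcal M$ constraints in which some constraint is refuted, the forms which refute the highest refuted constraint have total probability at least $\pi$.

Every distribution has some positive evidence rate, as there are finitely many rankings. For a finite language, the smallest probability of a form will do. In the diagonal case, the best rate is the frequency of the rarest of the $m$ marked structures.

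Section 4 shows that a head start of order $m^4/\pi$ is enough for any fixed $\sigma>-1$. Section 6 shows that, over a wide range of $\pi$, a small constant multiple of $m^4/\pi$ is not enough. In that counterexample the model actually learns the wrong language.

## 4 $\mathcal F$-controlling with a fixed calibration constant

The idea is that only a bounded number of updates can ever take place near the top of the ranking. Random data exhaust these updates before the $\mathcal F$ constraints come close. After that, nothing is left to lift the $\mathcal F$ constraints to the top.

This section needs only assumption (10), for some $s>0$ and $P\ge0$. The rule (3) satisfies it with $s=1+\sigma$ and $P=m/s$.

(10) In each update, the winner-preferring $\mathcal M$ constraints go up by a common amount $p$ with $0\le p\le \ell/(u+s)$. The winner-preferring $\mathcal F$ constraints go up by arbitrary amounts in $[0,P]$.

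Put $\varepsilon=s/(m+s)$. Each update lowers the sum of the $\mathcal M$ values by $\ell-up\ge\varepsilon$. No $\mathcal M$ value falls below $-1$, because a constraint is demoted only when it is at least as high as some $\mathcal F$ constraint. So there are finitely many updates, by the argument of Magri (2012). Almost surely every licit form occurs infinitely often, and (4) then makes the final vector consistent with every ERC.

### 4.1 A potential function

Magri (2014a, section 6) bounds the sum of any $k$ markedness values by a quadratic function of $k$. I turn that idea into a potential which strictly decreases. Fix a set $X$ of $\mathcal M$ constraints and a level $x$, and define

$$\phi(A,\boldsymbol\theta)=\sum_{C\in A}(\theta_C-x)-|A|\,(m-|A|),\qquad \Phi(\boldsymbol\theta)=\max_{A\subseteq X}\phi(A,\boldsymbol\theta). \tag{11}$$

The empty set shows that $\Phi\ge0$.

Consider an update from $\boldsymbol\theta$ to $\boldsymbol\theta'$. Let $D$ and $U$ be the sets of demoted and of winner-preferring $\mathcal M$ constraints, and suppose that both lie in $X$. For $A\subseteq X$, put $a=|A\cap U|$, $b=|A\cap D|$ and $b'=|D\setminus A|$. Then

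$$\begin{aligned}
\phi(A,\boldsymbol\theta')&\overset{(a)}{\le}\phi(A,\boldsymbol\theta)+\frac{ab'}{u+s}-b\,\frac{u+s-a}{u+s}\\
&\overset{(b)}{\le}\phi(A,\boldsymbol\theta)+ab'-\varepsilon b\\
&\overset{(c)}{\le}\Phi(\boldsymbol\theta)-\varepsilon b.
\end{aligned} \tag{12}$$

Step (a) holds because $\phi$ changes by $ap-b$, and $p\le(b+b')/(u+s)$. Step (b) uses $a\le u\le m$ and the fact that $u\ge1$ whenever $a\ne0$.

Step (c) is trivial if $ab'=0$. Otherwise, let $A'$ be a random set, equal to $A\setminus U$ with probability $b'/(a+b')$ and to $A\cup D$ with probability $a/(a+b')$. Its size has mean $|A|$ and variance $ab'$. Hence

$$\mathbb E\,\phi(A',\boldsymbol\theta)=\phi(A,\boldsymbol\theta)+ab'+\frac{1}{a+b'}\Big(a\sum_{C\in D\setminus A}\theta_C-b'\sum_{C\in A\cap U}\theta_C\Big).$$

The last term is nonnegative, because each member of $D$ is at least as high as each member of $U$. The left side is at most $\Phi(\boldsymbol\theta)$. This proves (c).

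### 4.2 There are few updates near the top

Put $h=T-2m-P$. Call an update *high* if it demotes a constraint whose value exceeds $h$. Use the potential with $X=\mathcal M$ and $x=h-m$. By (12), it never increases.

Suppose a high update demotes $C$ from above $h$, so that $\theta'_C-x>m-1$. Adding $C$ to a set $A$ which lacks it changes $\phi(A,\boldsymbol\theta')$ by
$$\theta'_C-x-(m-1)+2|A|>0.$$
Every maximizing set for $\boldsymbol\theta'$ therefore contains $C$, and so has $b\ge1$. By (12), the update lowers $\Phi$ by at least $\varepsilon$.

The initial value of $\Phi$ is $m(T-x)=m(3m+P)$. In any run, the number of high updates is thus at most

$$B=\frac{m\,(3m+P)\,(m+s)}{s}. \tag{13}$$

This bound does not depend on $T$.

### 4.3 Once the top is settled, it stays settled

Call a constraint *exposed* if it is an undominated loser-preferring constraint in some ERC. Call $\boldsymbol\theta$ *settled* if every $\mathcal F$ constraint and every exposed constraint has value at most $h$.

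Suppose the run reaches a settled vector, and let $H$ be the set of constraints which are then above $h$. Whenever a member of $H$ is loser-preferring in an ERC, a strictly higher member of $H$ is winner-preferring in it. So (6) applies to $H$, listed by decreasing value. All members of $H$ thus have value at least $T-m+1$. I claim that (14) holds from then on.

(14) a. The values of the constraints in $H$ do not change.

  b. The other $\mathcal M$ constraints have value at most $h+m-1$.

  c. The $\mathcal F$ constraints have value at most $h+m-1+P=T-m-1$.

Use the potential with $X=\mathcal M\setminus H$ and $x=h$, which is 0 at the settled vector. Assume inductively that (14) holds and that $\Phi=0$.

The set $H$ is then strictly above all other constraints. Consider an ERC which is not even on $H$. If it has loser-preferring members of $H$, the highest of them is still dominated, by (14a). If it has none, a winner-preferring member of $H$ dominates all its loser-preferring constraints. In both cases the ERC is consistent.

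The next update therefore comes from an ERC which is even on $H$, and this preserves (14a). By (12), $\Phi$ remains 0, and taking $A$ to be a singleton in (11) gives (14b). Finally, an $\mathcal F$ constraint is promoted only when it is no higher than a constraint being demoted. It then gains at most $P$, which gives (14c).

### 4.4 Random data settle the top early

Fix $\delta\in(0,1)$, and assume

$$T\ \ge\ (N+1)P+2m,\qquad\text{where } N=\left\lceil\frac{2B+8\ln(1/\delta)}{\pi}\right\rceil. \tag{15}$$

During the first $N$ data, every $\mathcal F$ constraint has value at most $NP\le h$.

Suppose the vector is not settled before one of these data. Let $C$ be a highest exposed constraint, so that $\theta_C>h$. Rank the $\mathcal M$ constraints by their values, with $C$ first among its ties. An ERC which exposes $C$ is even on all the constraints ranked above $C$, so $C$ is refuted.

Conversely, if a form $y$ refutes a constraint of value above $h$, then that constraint is undominated and loser-preferring in an ERC of $y$. So $C$ is the highest refuted constraint. By (9), the next form refutes $C$ with probability at least $\pi$. By (4), it then triggers a high update.

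Count a datum as a success if it meets a settled vector or triggers a high update. Given the past, each of the first $N$ data is a success with probability at least $\pi$. The number of successes thus stochastically dominates a binomial variable with parameters $N$ and $\pi$.

If no settled vector is met, there are at most $B\le N\pi/2$ successes, by (13). By the Chernoff bound, this has probability at most $e^{-N\pi/8}\le\delta$. If a settled vector is met, (5) holds up to that time because $h\le T-m$, and afterwards because of (14c). Together with (7), this establishes the following result.

**Theorem 1** *Consider a typology which satisfies (1), with $m$ markedness constraints and any number of faithfulness constraints. Suppose the data are independent with evidence rate $\pi$, the loser is the current optimum as in section 2, and the promotions satisfy (10). If the head start satisfies (15), then with probability at least $1-\delta$ the $\mathcal F$-control condition (5) holds throughout the run and, if the target language is $\mathcal F$-irrelevant, the model learns it. In particular, for the rule (3) with any fixed $\sigma>-1$, there is a constant $C_\sigma$ such that*
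$$T\ge C_\sigma\,\frac{m^4}{\pi}$$
*suffices for $\delta=e^{-m^3}$.* ■

Note that $P$ is arbitrary. The $\mathcal F$ constraints may even move faster than the $\mathcal M$ constraints, at the price of a larger head start. Only the promotion of the $\mathcal M$ constraints has to be small.

## 5 The exact height in the diagonal case

In the diagonal case, the effect of frequency can be computed exactly for a large head start. Use the rule (3), so that each update promotes $F$ by $1/s$. Suppose the $i$th ERC is fed with probability $f_i$, where $f_1\ge\dots\ge f_m>0$, and put $R_i=\sum_{j>i}f_j$.

Let $n_i(t)$ be the number of occurrences of the $i$th ERC among the first $t$ data. Fix a data stream in which $n_i(t)/t\to f_i$ for every $i$, as happens almost surely, and let $T\to\infty$.

Let $t_i$ be the first time at which $F$ is strictly above $M_i$. The $i$th ERC triggers an update at each occurrence up to $t_i$, and never afterwards. At time $t_i$, the values of $M_i$ and $F$ differ by at most $1+1/s$. Thus
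$$T-n_i(t_i)=\frac1s\sum_j n_j\big(\min(t_i,t_j)\big)+O(1).$$
Since $n_i(t_i)\le T+1$, the ratios $t_i/T$ are bounded. Any limit point $(x_1,\dots,x_m)$ of these ratios satisfies

$$s f_ix_i+\sum_j f_j\min(x_i,x_j)=s\qquad(i=1,\dots,m). \tag{16}$$

If $i<j$ and $x_i>x_j$, the left side would be larger for $i$ than for $j$. Hence $x_1\le\dots\le x_m$. The first equation and the differences of consecutive equations now read
$$x_1\big((s+1)f_1+R_1\big)=s,\qquad x_{i+1}\big((s+1)f_{i+1}+R_{i+1}\big)=x_i\,(sf_i+R_i).$$
These equations determine the limit point uniquely. Multiplying them, and using $R_m=0$, gives
$$f_mx_m=\prod_{i=1}^m\frac{sf_i+R_i}{(s+1)f_i+R_i}.$$
The final value of $\theta_F/T$ tends to $\frac1s\sum_jf_jx_j$. By the last equation of (16), this equals $1-f_mx_m$.

**Theorem 2** *Suppose the diagonal ERCs are fed independently with probabilities $f_1\ge\dots\ge f_m>0$, and the promotion amount is (3) with $\sigma>-1$. As $T\to\infty$, the final value of $F$ almost surely satisfies*

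$$\frac{\theta_F}{T}\ \longrightarrow\ 1-\prod_{i=1}^m\frac{1+\sigma_i}{2+\sigma_i},\qquad\text{where }\sigma_i=\sigma+\frac{f_{i+1}+\dots+f_m}{f_i}. \qquad\blacksquare \tag{17}$$

This is Magri's formula (8) with $\sigma$ replaced by $\sigma_i$ in the $i$th factor. The rarer data thus act as additional calibration, and the blocked order is the limit of infinitely skewed frequencies.

With equal frequencies, $\sigma_i=\sigma+m-i$ and the product telescopes to $(1+\sigma)/(m+1+\sigma)$. Take $m=50$ and $\sigma=1$. The blocked order leaves $F$ below $T$ by about $1.6\cdot10^{-9}\,T$, while uniform sampling leaves it below by $T/26$.

## 6 The head start cannot be of smaller order

This section uses the rule (3) and a single $\mathcal F$ constraint $F$, violated once by every unfaithful mapping. Every language is then $\mathcal F$-irrelevant.

The forms are divided into *families*, and the candidates of a form are the members of its family. Each $\mathcal M$ constraint belongs to one family and is violated only there. Assumptions (1a) and (1b) are immediate. Assumption (1c) holds because taking an optimum as the underlying form leaves it as the only candidate that satisfies $F$.

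Each family has a *head* $y$, which violates each constraint of the family once. There will be one family called the *chain* and several called *pumps*. The target ranking has the chain constraints at the top, then $F$, then the pump constraints.

### 6.1 The chain turns height into failure

The chain has constraints $S_1,\dots,S_k$, ranked in this order in the target, and forms $y,z_1,\dots,z_k$. The form $z_i$ differs from the head in violating $S_i$ twice and, if $i<k$, in satisfying $S_{i+1}$. Only the head is licit.

For $i<k$, the ERC with loser $z_i$ requires $S_i$ or $F$ to be above $S_{i+1}$. Its promotion amount is $p_0=1/(1+s)$. The ERC with loser $z_k$ is always consistent. The proof of (18) uses only $0\le p_0<1$.

(18) If $\theta_F$ ever exceeds $T-(1-p_0)(k-1)/2$, then every refinement of any later vector consistent with all ERCs accepts the illicit form $z_k$.

Suppose first that such a vector has $\theta_F\le\theta_{S_k}$. Consistency, applied for $i=k-1,\dots,1$ in turn, forces $\theta_{S_1}>\dots>\theta_{S_k}$.

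Let $\nu_i$ be the number of updates made with loser $z_i$, with $\nu_0=\nu_k=0$. Then $\theta_{S_i}=T-\nu_{i-1}+p_0\nu_i$. The $k$ integers $\Delta_i=\nu_i-\nu_{i-1}$ sum to 0, and the strict ordering says that $\Delta_i>p_0\Delta_{i+1}$.

A nonpositive $\Delta_i$ can thus be followed only by negative ones. In particular at most one of them is 0, so the negative ones have total magnitude at least $(k-1)/2$. They form a final segment in which $|\Delta_i|<p_0|\Delta_{i+1}|$, so their total magnitude is at most $|\Delta_k|/(1-p_0)$. Since $|\Delta_k|=T-\theta_{S_k}$, it follows that
$$\theta_F\le\theta_{S_k}\le T-(1-p_0)(k-1)/2.$$
This contradicts the hypothesis, because $F$ never goes down.

Hence $F$ is above $S_k$. For the underlying form $z_k$, the faithful candidate then beats $y$. Against $z_i$ with $i<k$, it is preferred by $S_i$ and $F$, and dispreferred only by $S_{i+1}$ and $S_k$. By consistency it beats $z_i$ too. This proves (18).

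### 6.2 The pumps lift the faithfulness constraint

An *$(r,g)$-pump* has $r$ groups of $g$ constraints each, and forms $y,z_1,\dots,z_r$. The form $z_i$ satisfies the constraints of group $i$ and violates each other constraint of the pump twice. All these forms are licit. The $(2,1)$-pump reproduces the two ERCs which drive the example in section 3.2 of Magri (2014a).

Unless $F$ is strictly above the whole pump, the head triggers an update. A highest group goes down by 1. The other groups and $F$ go up by $\alpha$, and the mean value of the pump goes down by $\beta$, where

$$\alpha=\frac{g}{(r-1)g+s},\qquad \beta=\frac{s\,\alpha}{rg}. \tag{19}$$

A $(1,g)$-pump lifts $F$ quickly but sinks quickly. An $(r,1)$-pump lifts $F$ slowly but sinks only by about $s/r^2$ per update. The counterexample passes $F$ along a sequence of ever slower pumps.

### 6.3 The counterexample

Fix $\sigma$ and let $m$ be large. Put $K=32\lceil s\rceil$ and $k=\lfloor m/6\rfloor$, and assume

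$$2^{-\sqrt{m/(6K)}}\le\pi\le\frac1{4K^2},\qquad T\le\frac{k^4}{8K^4\pi}. \tag{20}$$

Let $J$ be the integer with $1/16<2^J\pi\le1/8$. Then $J\ge1$ and $KJ^2\le m/6$. Let $\tau$ be the largest multiple of $4J$ not exceeding $k^3/(K^3\pi)$. For large $m$ it is at least half of that number, so (20) gives $T\le k\tau/(128s)$.

Take a chain with $k$ constraints, and the pumps in table (21), where $f_j$ is the probability of the head of pump $j$. There are exactly $m$ markedness constraints, and pump 0 has at least $k$ of them. The last two columns are explained below.

(21)

| pump $j$ | $r$ | $g$ | $f_j$ | depth $d_j$ | lift $\lambda_j$ |
|---|---|---|---|---|---|
| $0$ | $1$ | $m-4k-KJ^2$ | $2^J\pi$ | $2f_0\tau$ | $k\tau/(128s)$ |
| $1,\dots,J$ | $1$ | $KJ$ | $2^{J-j}\pi$ | $2f_j\tau$ | $4f_j\tau$ |
| $J+1$ | $2$ | $k$ | $K\pi$ | $Ks\pi\tau/k$ | $K\pi\tau/16$ |
| $J+2$ | $k$ | $1$ | $K^2\pi$ | $4K^2s\pi\tau/k^2$ | $K^2\pi\tau/(16k)$ |

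The head of the chain gets probability $\pi$, so the heads together have probability less than $3/4$. The form $z_1$ of pump 0 violates no markedness constraint and never triggers an update. The other licit forms which are not heads, called *rare*, share a total probability of $e^{-2m}/\tau$. All remaining probability goes to $z_1$ of pump 0.

This distribution has evidence rate $\pi$. In any ranking, the first constraint of each pump is refuted by the head of that pump. A chain constraint can be refuted only by the head of the chain. So the highest refuted constraint is always refuted by a head.

Divide the first $\tau$ data into consecutive phases $0,\dots,J+2$. Phase $j$ has length $\tau_j=\tau/(4J)$ if $1\le j\le J$, and $\tau_j=\tau/4$ otherwise. Consider the event (22).

(22) No rare form occurs among the first $\tau$ data. For each $j$, the head of pump $j$ occurs at most $2f_j\tau$ times among them, and at least $f_j\tau_j/2$ times in phase $j$.

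By the Chernoff bound, (22) fails with probability at most $e^{-2m}+2(J+3)e^{-\pi\tau/(32J)}$. This is below $e^{-m}$ for large $m$, because $\pi\tau/J$ is at least of order $m^{5/2}$.

Assume (22), and take $k\ge\max(s,3)$. By (19), the amount $\alpha$ equals $g/s$ for pumps $0,\dots,J$. It lies between $1/2$ and $1$ for pump $J+1$, and between $1/(2k)$ and $2/k$ for pump $J+2$. Substitution gives two facts.

- Up to time $\tau$, the mean value of pump $j$ is at least $T-2f_j\tau\beta\ge T-d_j$.
- If every occurrence of its head in phase $j$ triggers an update, then $F$ gains at least $\alpha f_j\tau_j/2\ge\lambda_j$ in that phase.

Moreover $\lambda_0\ge T$, and $\lambda_j\ge d_{j-1}$ for every $j\ge1$.

It follows by induction that $\theta_F\ge T-d_j$ at the end of phase $j$. Indeed, if $F$ is above the whole of pump $j$ at some time in that phase, it is above the mean of that pump. If not, it gains at least $\lambda_j$ and thus reaches $T$.

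At time $\tau$, therefore,
$$T-\theta_F\ \le\ d_{J+2}\ \le\ \frac{4sk}{K}\ \le\ \frac{s}{1+s}\cdot\frac k4\ <\ (1-p_0)\,\frac{k-1}{2}.$$
By section 4, the run almost surely ends in a vector consistent with all ERCs. Claim (18) then applies.

**Theorem 3** *For every $\sigma>-1$ there is a $c>0$ with the following property. For all large $m$ and all $\pi$ with $2^{-c\sqrt m}\le\pi\le c$, there are a typology satisfying (1), with one faithfulness constraint and $m$ markedness constraints, an $\mathcal F$-irrelevant language, and a distribution on it with evidence rate $\pi$, such that for every head start*
$$T\le c\,\frac{m^4}{\pi}$$
*the model of section 2 with the rule (3) converges, with probability at least $1-e^{-m}$, to a grammar that accepts an illicit form.* ■

In this range of $\pi$, theorems 1 and 3 determine the required head start up to a factor which depends only on $\sigma$. The construction is a formal worst case. Particular constraint sets may need much less.

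## 7 Which promotion amounts are safe

Now let the promotion amount in (2) be an arbitrary function $p(w,\ell)\ge0$. Call it *safe* if, for all $m$, $\pi$ and $\delta$, there is a head start with which every $\mathcal F$-irrelevant language is learned with probability at least $1-\delta$. The same head start must work for all typologies with $m$ markedness constraints and all distributions with evidence rate $\pi$. The relevant condition is (23).

$$(w-1)\,p(w,\ell)<\ell\qquad\text{for all }w,\ell\ge1. \tag{23}$$

Suppose (23) holds, and fix $m$. There is an $s\in(0,1]$ such that $p(w,\ell)\le\ell/(w-1+s)$ for the finitely many pairs with $w,\ell\le m$. For $w>m$, condition (23) gives $p(w,\ell)<\ell/m\le\ell/(u+s)$, since $u\le m-1$. So (10) holds with $P=m/s$, and theorem 1 shows that the function is safe.

Suppose instead that (23) fails for some pair $(w,\ell)$. I use the framework of section 6, with a chain and one further family. Put $p_0=p(2,1)$. Assume for now that only the two heads occur in the data.

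If $p_0\ge1$, take a chain with $k=1$ and a $(2,1)$-pump. The mean value of the pump never decreases. Its head lifts $F$ by $p_0$ at each occurrence until $F$ is above both pump constraints, so $F$ eventually exceeds $T$. Since $S_1$ never moves, the illicit form of the chain is accepted from then on.

If $p_0<1$, put $p=p(w,\ell)$ and take a family with $w-1+\ell$ constraints. Besides its head, it has a form $z_A$ for each set $A$ of $\ell$ of these constraints. The form $z_A$ satisfies the constraints in $A$ and violates the others twice. These constraints are below $F$ in the target.

As long as $F$ is not strictly above any of these constraints, the head triggers an update which demotes the $\ell$ highest ones and promotes the others and $F$ by $p$. Their sum does not decrease, because (23) fails. Their numbers of demotions differ by at most one, so their values differ by at most $1+p$. They thus all stay at or above $T-1-p$, and $F$ eventually exceeds that level.

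Choose the length $k$ of the chain so that $(1-p_0)(k-1)/2\ge1+p$. By (18), the model then almost surely either updates forever or converges to a grammar which accepts an illicit form.

In both cases, $m$ does not depend on $T$, and $F$ crosses the critical level after a number of occurrences of the head which is bounded in terms of $T$. Give each head probability at least $1/3$, so that the evidence rate is $1/3$ as in section 6.3. Given $T$, make the other licit forms so rare that, with probability at least $0.9$, none of them occurs before the crossing. The model then fails with probability at least $0.9$. So no head start works for this $m$ and $\pi=1/3$.

**Theorem 4** *For typologies satisfying (1), independent data, and the current optimum as the loser, a promotion function $p(w,\ell)\ge0$ is safe if and only if $(w-1)\,p(w,\ell)<\ell$ for all $w,\ell\ge1$.* ■

The choice $p=1$ of the Gradual Learning Algorithm (Boersma and Hayes, 2001) is thus unsafe, while the rule (3) is safe for every $\sigma>-1$. This range is wider than the range $\sigma>0$ that Magri (2012) obtains for efficient convergence on arbitrary ERCs. The reason is that, in phonotactic learning, one share of every promotion goes to a faithfulness constraint.
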